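# Enforcing Strong State-Based Opacity with the Fewest Disabled Transitions: Doubly Exponential Algorithms and Lower Bounds under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we ask how few controllable transitions must be disabled to make a partially-observed nondeterministic automaton with $n$ states strongly opaque. We consider strong current-state, initial-state, and infinite-step opacity (SCSO, SISO, Inf-SSO), and the strong $K$-step opacity ($K$-SSO) of Han, Zhang, and Li. Firstly, we compute a minimum solution in time $2^{O(\Phi)}$ times the number of events. The exponent $\Phi$ is $2^n/\sqrt n$ for Inf-SSO and for $K\le1$, is $\sqrt n\,2^n$ for SCSO, for SISO, and for $K\ge n2^n$, and is $n2^n\log(1+K/\sqrt n)$ for $2\le K<n2^n$. Secondly, assuming the Exponential Time Hypothesis (ETH) and allowing unbounded alphabets, we prove that these exponents are optimal up to constant factors, even if an arbitrary polynomial in the size of the system is permitted. For the third exponent, optimality is proved for regularly growing $K=K(n)\le n2^{n-21}$. Thus, under ETH, the complexity jumps between $K=1$ and $K=2$, and it is not monotone in $K$.

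## 1 Introduction

A discrete-event system is opaque if an intruder who knows its structure and sees some of its events can never be certain of a secret; see [5] for a survey. The strong versions of opacity require a single alternative run that avoids the secret states throughout a period of time. They were introduced for a window of $K$ steps in [2], for an unbounded window in [3], and for current and initial states in [4].

Han, Zhang, and Li [1] proposed a new notion of $K$-SSO and verified it on a concurrent composition whose size is independent of $K$. They also proposed to enforce $K$-SSO, SCSO, SISO, and Inf-SSO by permanently removing controllable transitions. For $n$ states and an alphabet $\Sigma$, all running times stated in [1] have the form $2^n\,\mathrm{poly}(n,|\Sigma|)$.

Every removed transition is a lost capability of the system, so a designer will want to remove as few as possible. The algorithms of [1] do not attempt this (see Example 3.1). We therefore ask whether a *minimum* solution can be found in comparable time. Unless $\mathrm P=\mathrm{NP}$, it cannot. Moreover, optimization separates notions that share one verification bound. The relevant exponents are as follows, with logarithms to base 2.

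| Notion | $\Phi$ |
|---|---|
| Inf-SSO; $K$-SSO with $K\in\{0,1\}$ | $2^n/\sqrt n$ |
| SCSO; SISO; $K$-SSO with $K\ge n2^n$ | $\sqrt n\,2^n$ |
| $K$-SSO with $2\le K<n2^n$ | $n2^n\log(1+K/\sqrt n)$ |

*Table 1: The exponent $\Phi$.*

Our contributions are the following.

- We compute a minimum solution in time $2^{O(\Phi)}|\Sigma|$, with no assumption relating controllable and observable events (Theorem 3.5).
- Under ETH, we exclude time $2^{o(\Phi)}\,\mathrm{poly}(n,|\Sigma|)$ when the alphabet is part of the input (Theorem 4.5). In the last row, this is proved for regular functions $K(n)\le n2^{n-21}$, as defined in Subsection 4.4. These include all constants $K\ge2$, the powers of $n$, and $K=2^n$.
- Consequently, under ETH, the optimal exponent for Inf-SSO is smaller by a factor of order $n$ than those for the weaker notions SCSO and SISO. For $K$-SSO, it has order $2^n/\sqrt n$ at $K=1$, order $\sqrt n\,2^n$ at $K=2$, order $n^22^n$ at $K=2^n$, and order $\sqrt n\,2^n$ again at $K=n2^n$.

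**Remark 1** Optimality has been studied for other mechanisms, including supervisors [6, 7], observation masks [8], and the protection of events [9]. To our knowledge, the minimization problem above has not been considered, and the only bound available for it is that of exhaustive search, which is exponential in the number of controllable transitions. The closest lower bounds are the singly exponential ones for opacity verification in [10].

Several ideas used here are known. The monotonicity and congruence properties in Section 3 underlie the inclusion algorithms of [11, 12], and the counting rests on [13, 14]. A looping secret state with an absorbing non-secret state appears in [10]. Doubly exponential lower bounds through a logarithmic parameter appear in [15], encodings by Sperner families in [16], and the grouping of variables into large domains in [17].

Section 2 fixes the notation. Section 3 presents the algorithm, and Section 4 proves the lower bounds. Section 5 concludes the paper.

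## 2 Preliminaries

A system is a nondeterministic finite-state automaton $G=(X,\Sigma,\delta,X_0)$ with $\delta:X\times\Sigma\to2^X$. It comes with observable events $\Sigma_o\subseteq\Sigma$, controllable events $\Sigma_c\subseteq\Sigma$, and secret states $X_S\subseteq X$. States need not be accessible. We put $n=|X|$ and $|G|=n^2|\Sigma|$.

The projection $P$ erases unobservable events, and the *observation* of a run $x\xrightarrow{w}y$ is $P(w)$. A run is *non-secret* if none of its states, including the endpoints, is secret. An *alibi* for a run is a non-secret run from $X_0$ with the same observation.

**Definition 1** ([1, Definitions 3 and 5]) A system $G$ is

1. *SCSO* if every run from $X_0$ that ends in $X_S$ has an alibi;
2. *SISO* if every run from $X_0\cap X_S$ has an alibi;
3. *Inf-SSO* if every run from $X_0$ has an alibi;
4. *$K$-SSO* if for every run $x_0\xrightarrow{w_1}x_1\xrightarrow{w_2}x_2$ from $X_0$ with $x_1\in X_S$ and $|P(w_2)|\le K$, there is a run $x_0'\xrightarrow{w_1'}x_1'\xrightarrow{w_2'}x_2'$ from $X_0$ whose second part is non-secret and which satisfies $P(w_i')=P(w_i)$ for $i=1,2$.

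Inf-SSO implies the other notions, and $K$-SSO implies 0-SSO. The word "opaque" refers to whichever notion is under discussion.

Let $U\subseteq X\times X$ consist of the pairs joined by an unobservable transition. For $\sigma\in\Sigma_o$, let $R_\sigma$ consist of the pairs joined by a $\sigma$-transition. Let $\mathrm{ur}(Q)$ be the set of states reachable from $Q$ by $U$-paths, possibly of length zero. Define $\widetilde{\mathrm{ur}}(Q)$ likewise, using only non-secret paths. For $R\subseteq X\times X$, put
$$\Delta_R(Q)=\mathrm{ur}(R(Q)),\qquad \tilde\Delta_R(Q)=\widetilde{\mathrm{ur}}(R(Q)).$$
We write $\Delta_\sigma,\tilde\Delta_\sigma$ when $R=R_\sigma$, and extend these maps to $\beta\in\Sigma_o^*$ by composition. For $F\subseteq X$, let
$$L_F(Q)=\{\beta:\Delta_\beta(Q)\cap F\ne\emptyset\},\qquad L=L_X,\qquad \tilde L(Q)=\{\beta:\tilde\Delta_\beta(Q)\ne\emptyset\}.$$
All these maps preserve unions. Also, $\tilde\Delta_\beta(Q)\subseteq\Delta_\beta(Q)$, and so $\tilde L(Q)\subseteq L(Q)$. We identify a state with its singleton.

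Put $Q_0=\mathrm{ur}(X_0)$ and $q_0=\widetilde{\mathrm{ur}}(X_0)$. The sets $\Delta_\alpha(Q_0)$ are the *estimates*. Let $(Q^*,F)$ be $(Q_0,X_S)$ for SCSO, $(\mathrm{ur}(X_0\cap X_S),X)$ for SISO, and $(Q_0,X)$ for Inf-SSO.

**Lemma 2.1** *A system is SCSO, SISO, or Inf-SSO, respectively, if and only if*
$$L_F(Q^*)\subseteq\tilde L(q_0).\tag{1}$$
*It is $K$-SSO if and only if every estimate $Q$ satisfies*
$$L(\mathrm{ur}(Q\cap X_S))\cap\Sigma_o^{\le K}\subseteq\tilde L(Q\setminus X_S).\tag{2}$$

**Proof** The runs from a set $Q$ with observation $\beta$ end exactly in $\Delta_\beta(\mathrm{ur}(Q))$. The non-secret ones end exactly in $\tilde\Delta_\beta(\widetilde{\mathrm{ur}}(Q))$. This gives (1). For (2), let $Q=\Delta_{P(w_1)}(Q_0)$. The possible states $x_1$ form $Q\cap X_S$, and the possible states $x_1'$ form $Q\setminus X_S=\widetilde{\mathrm{ur}}(Q)$. ∎

## 3 Minimum enforcement of strong opacity

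### 3.1 Problem formulation

A transition is controllable if its event is. Following [1], a *solution* is a set $\mathcal E$ of controllable transitions whose removal leaves an opaque subsystem $G_{\setminus\mathcal E}$.

**Problem 1** Given a system $G$ and a notion from Definition 1, compute a solution of minimum cardinality $\mathrm{opt}(G)$, or report that there is no solution.

**Example 3.1** The system in Fig. 14 of [1] has $X_0=\{0,1\}$, $X_S=\{1,5,9\}$, $\Sigma_o=\{a,b\}$, $\Sigma_c=\{a,u,v\}$, and transitions
$$0\xrightarrow{u}2\xrightarrow{b}4\xrightarrow{a}7\xrightarrow{b}9,\qquad 1\xrightarrow{b}3\xrightarrow{a}5\xrightarrow{v}6\xrightarrow{b}8,\qquad 4\xrightarrow{a}5,\qquad 3\xrightarrow{u}6.$$
In [1], SCSO is enforced by disabling all three $a$-transitions. Disabling $0\xrightarrow{u}2$ and $3\xrightarrow{a}5$ already suffices, because the initial state $1$ is then the only reachable secret state.

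### 3.2 Certificates on the concurrent composition

The decisions for different events interact, because disabling a transition can destroy an alibi. We remove this interaction by fixing an invariant of the resulting system in advance.

As in the concurrent compositions of [1, 4], we use pairs in $\Omega=X\times2^X$. Put $\Omega^+=\{(x,q)\in\Omega:q\ne\emptyset\}$. For $I\subseteq\Omega$ and $Q\subseteq X$, put
$$\mathrm{post}_R(I)=\{(y,\tilde\Delta_R(q)):(x,q)\in I,\ y\in\Delta_R(x)\},$$
$$\mathrm{init}(Q)=\mathrm{ur}(Q\cap X_S)\times\{Q\setminus X_S\}.$$

**Definition 2** Fix $X$, $X_0$, $X_S$, and $U$.

1. A *certificate* for SCSO, SISO, or Inf-SSO is a set $I\subseteq\Omega$ that contains $Q^*\times\{q_0\}$ and is disjoint from $F\times\{\emptyset\}$. A relation $R$ *respects* it if $\mathrm{post}_R(I)\subseteq I$.
2. A *certificate* for $K$-SSO is a tuple $(\mathcal F,I_0,\dots,I_{K-1})$ such that $Q_0\in\mathcal F\subseteq2^X$, no nonempty member of $\mathcal F$ is contained in $X_S$, and every $I_j\subseteq\Omega^+$. A relation $R$ *respects* it if
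   - $\Delta_R(Q)\in\mathcal F$ for all $Q\in\mathcal F$;
   - $\mathrm{post}_R(\mathrm{init}(Q))\subseteq I_{K-1}$ for all $Q\in\mathcal F$, provided $K\ge1$;
   - $\mathrm{post}_R(I_j)\subseteq I_{j-1}$ for $1\le j<K$.

**Lemma 3.2** *If all relations $R_\sigma$ respect a common certificate, then the system is opaque.*

**Proof** In case 1, induction on $\beta$ gives $\Delta_\beta(Q^*)\times\{\tilde\Delta_\beta(q_0)\}\subseteq I$, which implies (1).

In case 2, every estimate $Q$ lies in $\mathcal F$. Hence (2) holds for the empty word. For $1\le|\beta|\le K$, induction gives
$$\Delta_\beta(\mathrm{ur}(Q\cap X_S))\times\{\tilde\Delta_\beta(Q\setminus X_S)\}\subseteq I_{K-|\beta|}\subseteq\Omega^+,$$
which proves (2). ∎

### 3.3 An upper bound on the number of certificates needed

We use Hansel's theorem [13]: there are at most $3^{w_n}$ monotone Boolean functions on $2^X$, where $w_n=\binom n{\lfloor n/2\rfloor}\le2^n/\sqrt n$. A *closure operator* is an extensive, monotone, idempotent map $2^X\to2^X$. Union-closed families are understood to contain $\emptyset$. The order of magnitude in part 2 below is known [14]; we include a proof because we also need an enumeration.

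**Lemma 3.3**

1. *For $1\le M\le n2^n$, the monotone maps $2^X\to\{0,\dots,M\}$ can be listed in time $2^{O(2^n\log(1+M/\sqrt n))}$.*
2. *The closure operators and the union-closed families on $X$ can be listed in time $2^{O(2^n/\sqrt n)}$.*

**Proof** 1) Assign values to sets in order of increasing size. Every partial monotone assignment of this kind extends, so backtracking takes time $2^{O(n)}$ per map. It remains to count the maps.

If $M\le\sqrt n$, we describe a map by its $M$ threshold functions. This gives at most $3^{Mw_n}$ maps, and $M/\sqrt n\le\log(1+M/\sqrt n)$.

If $M>\sqrt n$, we partition $2^X$ into $w_n$ chains by the theorems of Sperner and Dilworth. If their sizes are $l_i$, the number of maps is at most
$$\prod_i\binom{M+l_i}{l_i}\le\binom{Mw_n+2^n}{2^n}\le\bigl(\mathrm e\,(1+M/\sqrt n)\bigr)^{2^n}.$$

2) A closure operator $\mathrm{cl}$ is determined by its closed sets. Split $X$ into parts $X_1,X_2$ whose sizes differ by at most one. For $A_i\subseteq X_i$, the set $A_1\cup A_2$ is closed if and only if
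$$\mathrm{cl}(A_1\cup A_2)\cap X_1\subseteq A_1\quad\text{and}\quad\mathrm{cl}(A_1\cup A_2)\cap X_2\subseteq A_2.$$
For fixed $A_1$, the first condition defines a downward closed family of sets $A_2$. The second condition is symmetric. Thus $\mathrm{cl}$ is determined by $2^{|X_1|}$ monotone Boolean functions on $2^{X_2}$ and $2^{|X_2|}$ such functions on $2^{X_1}$. By part 1, we can list all these tuples in time $2^{O(2^n/\sqrt n)}$ and keep those that describe a closure operator.

Finally, the complements of the members of a union-closed family are the closed sets of a closure operator. ∎

**Proposition 3.4** *For each notion, one can compute from $X$ and $K$, in time $2^{O(\Phi)}$, a list with the following property. Every opaque system with state set $X$ has a certificate in the list that all its relations $R_\sigma$ respect.*

**Proof** Consider an opaque system. We exhibit a certificate of a form that Lemma 3.3 can enumerate.

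**1) SCSO and SISO.** Let $I=\{(x,q):L_F(x)\subseteq\tilde L(q)\}$. It contains $Q^*\times\{q_0\}$ by (1). It avoids $F\times\{\emptyset\}$, because $\epsilon\in L_F(x)$ for $x\in F$. Taking left quotients by $\sigma$ shows that $R_\sigma$ respects it. For each $x$, membership of $(x,q)$ is monotone in $q$. Hence $I$ is given by $n$ monotone Boolean functions, and the exponent is $O(\sqrt n\,2^n)$.

**2) Inf-SSO.** Put
$$\mathcal C=\{q:L(q)=\tilde L(q)\},\qquad \mathrm{cl}(q)=\{x:L(x)\subseteq L(q)\},$$
and let $I=\{(x,q):q\in\mathcal C,\ x\in\mathrm{cl}(q)\}$. The family $\mathcal C$ is union-closed and $\mathrm{cl}$ is a closure operator. Hence the exponent is $O(2^n/\sqrt n)$.

By (1), $L(Q_0)\subseteq\tilde L(q_0)\subseteq L(q_0)\subseteq L(Q_0)$, so $Q_0\times\{q_0\}\subseteq I$. Also $\mathrm{cl}(\emptyset)=\emptyset$. Thus $I$ is a certificate.

Let $(x,q)\in I$, $y\in\Delta_\sigma(x)$, and $q'=\tilde\Delta_\sigma(q)$. Then
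$$\tilde L(q')\subseteq L(q')\subseteq L(\Delta_\sigma(q))=\sigma^{-1}L(q)=\sigma^{-1}\tilde L(q)=\tilde L(q').$$
Therefore $q'\in\mathcal C$ and $L(y)\subseteq\sigma^{-1}L(x)\subseteq\sigma^{-1}L(q)=L(q')$. This means $(y,q')\in I$.

**3) $K$-SSO.** Let $\mathcal F$ consist of all unions of estimates. It is union-closed and invariant under every $\Delta_\sigma$. Both sides of (2) preserve unions, so all members of $\mathcal F$ satisfy (2). For $j\ge0$, let
$$I_j=\{(x,q):L(x)\cap\Sigma_o^{\le j}\subseteq\tilde L(q)\}.$$
Then $\Omega^+=I_0\supseteq I_1\supseteq\cdots$, and
$$I_{j+1}=\{z\in I_0:\mathrm{post}_{R_\sigma}(\{z\})\subseteq I_j\text{ for all }\sigma\in\Sigma_o\}.\tag{3}$$
Condition (2) says that $\mathrm{init}(Q)\subseteq I_K$. Hence $(\mathcal F,I_0,\dots,I_{K-1})$ is a certificate respected by all $R_\sigma$.

If $K\le1$, only $\mathcal F$ has to be enumerated.

If $2\le K<n2^n$, the sets $I_j$ are determined by the $n$ monotone maps $q\mapsto|\{j<K:(x,q)\in I_j\}|$, $x\in X$. Lemma 3.3 with $M=K$ gives the exponent in Table 1.

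If $K\ge n2^n$, then (3) and $|I_0|<n2^n$ imply $I_{K-1}=I_K$. We may therefore use the constant sequence $(\mathcal F,I_K,\dots,I_K)$. It is stored as $\mathcal F$ and $n$ monotone Boolean functions, and the conditions to be checked no longer depend on $K$. ∎

### 3.4 The enforcement algorithm

**Algorithm 1** (Minimum enforcement)

*Input:* A system $G$ and a notion of opacity.
*Output:* A minimum solution, or "No".

1. Compute the list of Proposition 3.4.
2. For each relation $U'\subseteq U$ containing all pairs joined by uncontrollable unobservable transitions, and each member of the list that is a certificate with respect to $U'$, do the following.
   - (a) Let $\mathcal E$ consist of the unobservable transitions whose pair of endpoints is not in $U'$.
   - (b) If $R_\sigma$ does not respect the certificate for some $\sigma\in\Sigma_o\setminus\Sigma_c$, discard this choice.
   - (c) For each $\sigma\in\Sigma_o\cap\Sigma_c$, find by exhaustive search a largest $R\subseteq R_\sigma$ that respects the certificate. If there is none, discard this choice. Otherwise, add the $\sigma$-transitions in $R_\sigma\setminus R$ to $\mathcal E$.
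   - (d) Record $\mathcal E$.
3. Return a smallest recorded set, or "No" if none was recorded.

**Theorem 3.5** *Algorithm 1 solves Problem 1 in time $2^{O(\Phi)}|\Sigma|$, where $\Phi$ is given in Table 1.*

**Proof** Every recorded set is a solution by Lemma 3.2.

Conversely, let $\mathcal E^*$ be a solution. Consider the iteration that uses the relation $U'$ of $G_{\setminus\mathcal E^*}$ and the certificate that Proposition 3.4 provides for this subsystem. All transitions chosen in step (a) belong to $\mathcal E^*$. The observable relations of $G_{\setminus\mathcal E^*}$ respect the certificate, so the iteration is not discarded. For each event, step (c) disables no more transitions than $\mathcal E^*$ does. Thus a set of size at most $|\mathcal E^*|$ is recorded.

There are at most $2^{n^2}2^{O(\Phi)}$ iterations. Each takes time $2^{O(n^2)}|\Sigma|$, and $n^2=O(\Phi)$. ∎

**Remark 2** The same proof handles nonnegative costs on transitions. One compares costs instead of cardinalities in steps 2(c) and 3.

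## 4 Lower bounds for minimum enforcement

In this section, we encode graphs with $\Omega(\Phi)$ vertices in systems with $n$ states. For sets of states, $A\to B$ stands for all transitions from a state of $A$ to a state of $B$. Throughout, $Y$ is a set of $r$ non-secret states, and $r$ is sufficiently large.

In the first two subsections, $\Gamma$ is a simple graph. Each edge is replaced by two opposite arcs, and $m$ is the number of arcs. For a vertex set $W$, an arc $(u,v)$ *enters* $W$ if $u\notin W$ and $v\in W$. The largest number of arcs entering a set is the maximum cut size $\mathrm{mc}(\Gamma)$.

### 4.1 Inf-SSO, 0-SSO, and 1-SSO

Assign to the vertices $v$ distinct sets $A_v\subseteq Y$ of size $\lfloor r/2\rfloor$. The system $G_1$ has states $Y\cup\{s,h,\top\}$, with $X_0=\{s,h\}$ and $X_S=\{s\}$. Each arc $(u,v)$ gives an observable controllable event $\sigma_{uv}$ with transitions
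$$s\to s,\qquad h\to A_v,\qquad Y\setminus A_u\to\top,\qquad\top\to\top.$$
Here $n=r+3$, and the construction accommodates $\Omega(2^n/\sqrt n)$ vertices.

**Proposition 4.1** *For Inf-SSO and for every $K$-SSO, $\mathrm{opt}(G_1)=m-\mathrm{mc}(\Gamma)$.*

**Proof** $(\le)$ Take a maximum cut $W$, and disable the loop at $s$ for every arc not entering $W$. Runs from $h$ are non-secret. Runs from $s$ of length at most one have alibis from $h$. A longer run from $s$ begins with $\sigma_{uv}\sigma_{u'v'}$, where $v\in W$ and $u'\notin W$. There is a state $y\in A_v\setminus A_{u'}$, and $h\to y\to\top\to\cdots\to\top$ is an alibi. The subsystem is therefore Inf-SSO.

$(\ge)$ Let $G_{1\setminus\mathcal E}$ be 0-SSO, and let $S$ be the set of arcs whose loop at $s$ is retained. If $(u,v),(v,z)\in S$, then the estimate after $\sigma_{uv}\sigma_{vz}$ is $\{s\}$, a contradiction. Hence every arc of $S$ enters the set of heads of arcs of $S$. Thus $|\mathcal E|\ge m-|S|\ge m-\mathrm{mc}(\Gamma)$. ∎

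### 4.2 SCSO, SISO, and $K$-SSO with $K\ge2$

We gain a factor of order $n$ by using both components of the concurrent composition. Assign to the vertices distinct pairs $(x_v,A_v)$ with $x_v\in Y$, $A_v\subseteq Y$, and $|A_v|=\lfloor r/2\rfloor$. The system $G_2$ has states $Y\cup\{s,t,e,h,\bot\}$ and $X_S=\{s,t\}$. There are two variants.

- For SCSO, we require $x_v\notin A_v$ and take $X_0=\{s,h\}$.
- For SISO and $K$-SSO, we require $x_v\in A_v$ and take $X_0=\{s,h,e\}$.

Here $n=r+5$, and both variants accommodate $\Omega(\sqrt n\,2^n)$ vertices. The events are as follows, with $x\in Y$ and $(u,v)$ an arc. Only $\lambda$ is unobservable.

| Event | Controllable | Transitions |
|---|---|---|
| $\lambda$ | no | $s\to e$, $\ t\to\bot$ |
| $\theta_x$ | no | $e\to x$, $\ h\to e$ |
| $\sigma_{uv}$ | yes | $e\to x_v$, $\ h\to A_v$, $\ x_u\to t$, $\ Y\setminus A_u\to\bot$ |
| $\rho_{uv}$ | yes | $e\to\bot$, $\ x_v\to t$, $\ Y\setminus A_v\to\bot$ |

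For each arc we name three transitions:
$$\mathsf w_{uv}:e\xrightarrow{\sigma_{uv}}x_v,\qquad \mathsf r_{uv}:x_u\xrightarrow{\sigma_{uv}}t,\qquad \mathsf r'_{uv}:x_v\xrightarrow{\rho_{uv}}t.$$
We say that $\mathsf w_{uv}$ *writes* $v$, that $\mathsf r_{uv}$ *reads* $u$, and that $\mathsf r'_{uv}$ *reads* $v$.

**Proposition 4.2** *For SCSO, for SISO, and for $K$-SSO with any $K\ge2$, the corresponding variant satisfies $\mathrm{opt}(G_2)=2m-\mathrm{mc}(\Gamma)$.*

**Proof** Consider any subsystem of the second variant. Estimates containing $t$ also contain $\bot$, and they satisfy (2) because no observable event can follow $t$. The state $s$ occurs only in the initial estimate $\{s,h,e\}$, and runs from $s$ have at most two observable events. Thus $K$-SSO with $K\ge2$ coincides with SISO. It suffices to treat SCSO and SISO.

$(\ge)$ Let $\mathcal E$ be a solution. We establish two facts.

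(a) *No vertex $v$ is both written and read by retained transitions.* Otherwise these transitions give a run $s\to e\to x_v\to t$. After its first observable event, every non-secret run from $X_0$ is in $A_v$. The second event can lead from $A_v$ only to $t$. Hence there is no alibi.

(b) *If $\mathsf r_{uv}$ is retained, then so is $\mathsf w_{uv}$.* Consider the run $s\to e\to x_u\to t$ with observation $\theta_{x_u}\sigma_{uv}$. After $\theta_{x_u}$, an alibi is in $e$ or, in the second variant only, in $x_u$. In that variant $x_u\in A_u$, so its only $\sigma_{uv}$-successor is $t$. Therefore the alibi uses $\mathsf w_{uv}$.

Let $W$ be the set of vertices written by retained transitions. By (a), each arc loses at least one of $\mathsf w_{uv}$ and $\mathsf r'_{uv}$. By (a) and (b), $\mathsf r_{uv}$ is retained only if $(u,v)$ enters $W$. Hence $|\mathcal E|\ge m+(m-\mathrm{mc}(\Gamma))$.

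$(\le)$ Take a maximum cut $W$. Disable $\mathsf w_{uv}$ if $v\notin W$, disable $\mathsf r'_{uv}$ if $v\in W$, and disable $\mathsf r_{uv}$ unless $(u,v)$ enters $W$. These are $2m-\mathrm{mc}(\Gamma)$ transitions.

We first find an alibi for every run $s\to e\to x\to t$.

- Suppose its first observable event is $\theta_x$. If the second is $\rho_{uv}$, use $h\to e\to\bot$. If the second is $\sigma_{uv}$, then $\mathsf r_{uv}$ and hence $\mathsf w_{uv}$ are retained, and we use $h\to e\to x_v$.
- Otherwise the run writes some $v\in W$ and reads some $z\notin W$, with $x_v=x_z$. The pairs of $v$ and $z$ differ, so there is a state $y\in A_v\setminus A_z$. Use $h\to y\to\bot$.

For SISO, the same alibis serve for these runs extended by $t\to\bot$. All other runs from $s$ avoid $t$ and have alibis starting at $e$.

For SCSO, the empty run at $s$ has the alibi $h$. It remains to consider runs from $h$ that end with a transition $x_z\to t$ reading $z$. Since $x_z\notin A_z$, replacing that transition by $x_z\to\bot$ gives an alibi. ∎

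### 4.3 $K$-SSO with growing $K$

When $K$ grows, a state of the concurrent composition can store more than one bit, through the time at which it is first reached. We describe the construction in terms of simple programs.

Fix the eight *ports* $\mathrm{clk},\mathrm{in}^\pm,\mathrm{mem}^\pm,\mathrm{out}^\pm,\mathrm{end}$. A *configuration* is a triple $(x,p,A)$, where $p$ is a port and $x\in A\subseteq Y$.

**Definition 3** A *rule* is an ordered pair of configurations, written
$$(x,p,A)\Rightarrow(y,p',B).\tag{4}$$
It *moves* every configuration $(x,p,A')$ with $A'\subseteq A$ to $(y,p',B)$. An *instruction* is a nonempty set of rules with a common $x$, a common $y$, and pairwise distinct ports $p$.

A *program* consists of a start configuration and a finite list of instructions, some of which are declared *removable*. It is *$k$-slow* if no sequence of at most $k$ moves leads from the start to a configuration with port $\mathrm{end}$.

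Given a program, we build a system $G_3$. Its states are those of $Y$, the states $s,t,h,\top$, and two states $h_p,g_p$ for each port $p$. Thus $n=r+20$. We take $X_0=\{s,h\}$ and $X_S=\{s,t\}$. The state $\top$ has a loop for every observable event. The other transitions are as follows.

- The only unobservable event, $\lambda$, has the transition $t\to\top$.
- If the start is $(x,p,A)$, the event $\iota$ has $s\to x$ and $h\to A\cup\{h_p\}$.
- Each instruction in the list is a separate event. It has the *key* transition $x\to y$. For each of its rules (4), it has
$$Y\setminus A\to g_p,\qquad h_p\to B\cup\{h_{p'}\}\cup\{g_j:j\ne p\}.$$
It also has $h_p\to\top$ for each port $p$ for which it has no rule, and $g_j\to\top$ for all ports $j$.
- For each port $p$, the *check* event $\chi_p$ has $g_p\to\top$, and loops at all states of $Y$ and at all $h_j$.
- The event $\omega$ has $Y\to t$, $\ h_p\to\top$ for $p\ne\mathrm{end}$, and $g_j\to\top$ for all $j$.

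The controllable events are exactly the removable instructions.

**Lemma 4.3** *Let $K\ge2$ and $k=\lfloor K/2\rfloor-1$. For $K$-SSO, $\mathrm{opt}(G_3)$ is the least number of removable instructions whose removal makes the program $k$-slow.*

**Proof** We use the following calculation, which holds whether or not keys are disabled.

$(*)$ Let $A'\subseteq Y$. An instruction containing the rule (4) takes the set $A'\cup\{h_p\}$ to $B\cup\{h_{p'}\}\cup\{g_j:j\ne p\}$, with $g_p$ added exactly when $A'\not\subseteq A$. If $g_p$ is absent, then $\chi_p$ takes the result to $B\cup\{h_{p'}\}$.

Indeed, the key can contribute only $y\in B$, and the other rules can contribute only states $g_j$ with $j\ne p$.

$(\ge)$ Given a solution $\mathcal E$, remove the instructions whose keys lie in $\mathcal E$. Suppose that retained instructions $\xi_1,\dots,\xi_i$, with $i\le k$, move the start to port $\mathrm{end}$ using ports $p_1,\dots,p_i$. The word
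$$\beta=\iota\,\xi_1\chi_{p_1}\cdots\xi_i\chi_{p_i}\,\omega$$
has length at most $K$. It labels a run from $s$ that uses only retained keys and uncontrollable transitions. By $(*)$, $\tilde\Delta_\beta(h)=\emptyset$ in $G_3$, and hence in the subsystem. This violates (2) for the initial estimate $\{s,h\}$.

$(\le)$ Suppose that some removals make the program $k$-slow, and disable the corresponding keys. Every estimate containing $t$ contains $\top$ and so satisfies (2). The state $s$ occurs only initially. It therefore suffices to show $\beta\in\tilde L(h)$ whenever a run from $s$ has observation $\beta$ and $|\beta|\le K$.

If the run avoids $t$, we replace its first state by $h$. Otherwise $\beta$ has a prefix $\iota\beta'\omega$ such that the run stays in $Y$ during $\beta'$. Thus $\beta'$ consists of checks and retained instructions, and the run follows their loops and keys.

Suppose $\beta\notin\tilde L(h)$. Then $\top\notin\tilde\Delta_\alpha(h)$ for every prefix $\alpha$ of $\beta$. Say that $\alpha$ *represents* $(x,p,A')$ if the run is in $x$ after $\alpha$ and $\tilde\Delta_\alpha(h)=A'\cup\{h_p\}$. The prefix $\iota$ represents the start. Let $\alpha$ represent $(x,p,A')$, and consider the next event.

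- A check leaves the represented configuration unchanged.
- An instruction has its key at $x$. It has a rule (4) for $p$, since $\top$ is not reached. By $(*)$, the set now contains all $g_j$ with $j\ne p$. To avoid $\top$, the following event must be $\chi_p$, and $A'\subseteq A$ must hold. These two events perform one move.
- The event $\omega$ avoids $\top$ only if $p=\mathrm{end}$.

Hence port $\mathrm{end}$ is reached in at most $\lfloor|\beta'|/2\rfloor\le k$ moves, a contradiction. ∎

**Proposition 4.4** *There is a constant $c>0$ with the following property. Let $n$ be sufficiently large, let $14\le K\le n2^{n-21}$, and let $\Gamma$ have at most $c\,n2^n\log(1+K/\sqrt n)$ vertices. In time $2^{O(n)}$ one can construct an integer $\Lambda$ and an $n$-state system $G_3$ that has a solution for $K$-SSO, such that $\mathrm{opt}(G_3)\le\Lambda$ if and only if $\Gamma$ is 3-colorable.*

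**Proof** **1) Parameters.** Put $r=n-20$ and $k=\lfloor K/2\rfloor-1$. Then $6\le k<r2^{r-1}$. Let
$$J=\min\{\lfloor\sqrt r\rfloor,\lfloor(k-3)/3\rfloor\},$$
and let $D=3^d$ be the largest power of 3 not exceeding $\min\{(k-3)/J,\,2^{r/2}\}$. Then $J,d\ge1$ and $JD\le k-3$.

A *slot* $v$ is a pair $(x_v,A_v)$ with $x_v\in A_v\subseteq Y$ and $|A_v|=\lceil r/2\rceil-\ell_v$, where $0\le\ell_v<J$. Since $J\le\sqrt r$, the number of slots is
$$N=\sum_{\ell<J}r\binom{r-1}{\lceil r/2\rceil-1-\ell}=\Omega(J\sqrt n\,2^n).$$

We claim that $Jd=\Omega(\sqrt n\log(1+K/\sqrt n))$. If $J=\lfloor(k-3)/3\rfloor$, this follows from $J=\Omega(K)$. Otherwise $J=\lfloor\sqrt r\rfloor$ and $D=\Omega(\min\{K/\sqrt n,2^{r/2}\})$. Since $d\ge1$ and $\log(1+K/\sqrt n)=O(r)$, the claim follows again.

For a suitable $c$, the graph therefore has at most $Nd$ vertices. Add isolated vertices, and assign a block of $d$ vertices to each slot. Number the colorings of a block by $0,\dots,D-1$. For distinct slots $u,v$, call $(a,b)$ *compatible* if coloring $u$ by $a$ and $v$ by $b$ is proper on the union of the two blocks. Then $\Gamma$ is 3-colorable if and only if some assignment $f$ of values to slots makes all pairs compatible.

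**2) The program.** There are $r2^{r-1}$ pairs $(z,Z)$ with $z\in Z\subseteq Y$. Choose distinct ones $(z_j,Z_j)$, $0\le j\le k$, with $|Z_j|$ nonincreasing. Put
$$\kappa_j=(z_j,\mathrm{clk},Z_j),\qquad\kappa_{k+1}=(z_0,\mathrm{end},Z_0).$$
The start is $\kappa_0$.

For each $x\in Y$, choose distinct sets $C(x,\ell,a)\ni x$ of size $\lceil r/2\rceil$, for $0\le\ell<J$ and $0\le a<D$. This is possible because $JD\le\sqrt r\,2^{r/2}$. Define
$$\mathrm{In}^\pm(x,\ell,a)=(x,\mathrm{in}^\pm,C(x,\ell,a)),\qquad \mathrm{Out}^\pm(x,\ell,a)=(x,\mathrm{out}^\pm,C(x,\ell,a)),$$
$$\mathrm{Mem}^\pm(v)=(x_v,\mathrm{mem}^\pm,A_v),\qquad \tau^+(\ell,a)=\ell D+a,\qquad\tau^-(\ell,a)=\ell D+D-1-a.$$
Note that $0\le\tau^\pm\le k-4$. The non-removable instructions have one rule each. For all indices and both signs, they are
$$\kappa_j\Rightarrow\kappa_{j+1},\qquad\kappa_{\tau^\pm(\ell,a)}\Rightarrow\mathrm{In}^\pm(x,\ell,a),\qquad\mathrm{Out}^\pm(x,\ell,a)\Rightarrow\kappa_{\tau^\pm(\ell,a)+4}.$$

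Let $[u,a;v,b]$ be the instruction with key $x_u\to x_v$ and the four rules
$$\mathrm{In}^\pm(x_u,\ell_v,b)\Rightarrow\mathrm{Mem}^\pm(v),\qquad\mathrm{Mem}^\pm(u)\Rightarrow\mathrm{Out}^\pm(x_v,\ell_u,a).$$
We say that it *reads* $(u,a)$ and *writes* $(v,b)$. Order the slots. The removable instructions are:

- one *binary* instruction $[u,a;v,b]$ for each $u<v$ and each compatible $(a,b)$;
- $M$ copies of the *unary* instruction $[v,a;v,a]$ for each $v$ and $a$, where $M-1$ is the number of binary instructions.

The program has size $2^{O(n)}$.

**3) Inconsistent instructions give a shortcut.** Suppose that a retained instruction writes $(v,b)$ and a retained instruction reads $(v,a)$, with $a\ne b$. Choose the sign for which $\tau(\ell_v,b)<\tau(\ell_v,a)$. For suitable $x,y$, there are four moves
$$\kappa_{\tau(\ell_v,b)}\Rightarrow\mathrm{In}(x,\ell_v,b)\Rightarrow\mathrm{Mem}(v)\Rightarrow\mathrm{Out}(y,\ell_v,a)\Rightarrow\kappa_{\tau(\ell_v,a)+4}.$$
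They advance the clock by at least five. Thus $\kappa_{k+1}$ is reached in at most $k$ moves, and the program is not $k$-slow.

**4) Consistent instructions give no shortcut.** Suppose that, for some assignment $f$, every retained $[u,a;v,b]$ has $a=f(u)$ and $b=f(v)$. On the configurations named above, define
$$\varphi(\kappa_j)=j,\qquad\varphi(\mathrm{In}^\pm(x,\ell,a))=\tau^\pm(\ell,a)+1,$$
$$\varphi(\mathrm{Mem}^\pm(v))=\tau^\pm(\ell_v,f(v))+2,\qquad\varphi(\mathrm{Out}^\pm(x,\ell,a))=\tau^\pm(\ell,a)+3.$$
Only named configurations are reachable. In every retained rule, the value of $\varphi$ on the right is one more than on the left.

If $(x,p,A')$ and $(x,p,A)$ are named and $A'\subsetneq A$, then $\varphi(x,p,A')>\varphi(x,p,A)$. For the clock, this holds because the sizes $|Z_j|$ are nonincreasing. For the ports $\mathrm{mem}^\pm$, it holds because a smaller set has a larger $\ell$ and $\ell D\le\tau^\pm(\ell,\cdot)<(\ell+1)D$. For the other ports, strict inclusion does not occur.

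Hence every move increases $\varphi$ by at most one, and the program is $k$-slow. In particular, it is $k$-slow when all removable instructions are removed.

**5) The threshold.** We show that $\Gamma$ is 3-colorable if and only if a $k$-slow program can retain at least $T=NM+\binom N2$ removable instructions.

Given a proper coloring $f$, retain the $T$ instructions that agree with it and apply step 4.

Conversely, suppose that a $k$-slow program retains at least $T$ of them. By step 3, the retained unary instructions of a slot all have one value, so there are at most $M$ of them. If some slot had none, the total would be at most $(N-1)M+(M-1)<T$. The unary instructions therefore define an assignment $f$. By step 3 again, every retained binary instruction agrees with $f$. Each pair $u<v$ thus contributes at most one, and reaching $T$ requires one from every pair. So $f$ is a proper coloring.

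Let $\Lambda$ be the number of removable instructions minus $T$, and apply Lemma 4.3. ∎

### 4.4 Optimality of the exponents

ETH asserts that, for some $\eta_0>0$, no deterministic algorithm decides 3-SAT with $\nu$ variables in time $O(2^{\eta_0\nu})$. By the sparsification lemma [18], the same then holds, with some constant $\eta>0$, for formulas with at most $\nu$ variables and at most $\nu$ clauses.

The classical reductions [19, Chapter 9] turn such a formula, in polynomial time, into equivalent instances of Max-Cut and of 3-colorability with at most $c_0\nu$ vertices, for a constant $c_0$. For Max-Cut, parallel edges are removed by subdividing every edge twice, which adds two per edge to the optimum.

We call a function $K(n)$ *regular* if it is computable in time $2^{O(n)}$ and $K(n+1)=O(K(n))$.

**Theorem 4.5** *Assume ETH, and consider one of the following:*

1. *Inf-SSO, 0-SSO, or 1-SSO;*
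2. *SCSO, SISO, or $K$-SSO with $K=n2^n$;*
3. *$K$-SSO with $K=K(n)$ regular and $2\le K(n)\le n2^{n-21}$ for all large $n$.*

*Then there is a $\gamma>0$ such that no deterministic algorithm, given $G$ and $\Lambda$, decides $\mathrm{opt}(G)\le\Lambda$ in time $2^{\gamma\Phi}|G|^{O(1)}$. The alphabet is part of the input. The statement holds even for systems that have a solution, at most two secret states, at most one unobservable event, and $\Sigma_c\subseteq\Sigma_o$.*

**Proof** For each large $n$, use Proposition 4.1 in case 1 and Proposition 4.2 in case 2. In case 3, use Proposition 4.2 if $K(n)<14$, and Proposition 4.4 otherwise. All these systems obey the stated restrictions. In time $2^{O(n)}$, the chosen construction encodes any graph with at most $\mathrm{cap}(n)$ vertices, where $\mathrm{cap}(n)=\Omega(\Phi(n))$.

In every case $\Phi(n)=O(\Phi(n-1))$. In case 3, this follows from regularity and from $\log(1+ab)\le a\log(1+b)$ for $a\ge1$ and $b\ge0$.

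Given a formula with at most $\nu$ variables and clauses, where $\nu$ is large, take the least admissible $n$ with $\mathrm{cap}(n)\ge c_0\nu$. Then $\mathrm{cap}(n-1)<c_0\nu$. Hence $\Phi(n)=O(\nu)$ and $n=O(\log\nu)$, so the whole reduction takes polynomial time.

An algorithm as in the statement would decide the formula in time $2^{c_1\gamma\nu}\nu^{O(1)}$, where $c_1$ does not depend on $\gamma$. For $\gamma<\eta/c_1$, this contradicts ETH. ∎

**Corollary 4.6** *In each case of Theorem 4.5, deciding $\mathrm{opt}(G)\le\Lambda$ in time $2^{O(n)}|G|^{O(1)}$ would imply $\mathrm P=\mathrm{NP}$.*

**Proof** The reduction above takes polynomial time and produces $O(\log\nu)$ states. ∎

**Remark 3** The hard systems have exponentially many events relative to $n$. This is unavoidable, since exhaustive search takes time $2^{|\Sigma_c|n^2+O(n)}|\Sigma|$. Theorem 4.5 determines the dependence on $n$ that an algorithm needs in order to be polynomial in the alphabet size.

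## 5 Concluding remarks

We studied the enforcement of strong state-based opacity by disabling the fewest transitions. Fixing an invariant of the concurrent composition makes the decisions for different events independent. This gives an algorithm whose running time is linear in the number of events and is governed by the number of monotone maps or closure operators on the state set. Under ETH, its exponent is optimal up to a constant factor for SCSO, SISO, Inf-SSO, and the ranges of $K$ in Theorem 4.5.

Two questions remain open. For $n2^{n-21}<K<n2^n$, our constructions and algorithm place the exponent only between $\sqrt n\,2^n$ and $n^22^n$, so they do not locate its drop within this range. Also, our hard systems are nondeterministic, and we do not know whether the same exponents are optimal for deterministic systems.
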